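# SEPARABLE INTERPOLATION FOR LINE SEARCH WITHOUT DERIVATIVES: ALGEBRAIC DEGREE AND CLOSED FORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider line searches that fit a function with $r\ge 3$ parameters to $r$ function values and move to its stationary point. For every analytic class of interpolants satisfying a nondegeneracy condition, the new point is either a transcendental function of the data or an algebraic function of degree at least $\lfloor r/2\rfloor$. In particular, it is never a rational function of four or more points and values. The bound is attained for every $r$ by curves $C(y)=P(x)$, where $C$ and $P$ are polynomials. These curves retain the usual local rate of convergence at a nondegenerate minimum of a smooth function, always when $r\le5$ and generically otherwise. Among nondegenerate classes with linear interpolation equations, one whose stationary point is given by square roots exists exactly when $r\le5$, and one whose stationary point is given by radicals exists exactly when $r\le9$.

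**KEY WORDS:** Nonpolynomial interpolation, inverse interpolation, line search, algebraic degree, solvability by radicals.

## 1. INTRODUCTION

A line search looks for a solution $\alpha$ of

$$f'(x)=0. \tag{1}$$

When only values of $f$ are available, the classical procedure is to pass a polynomial through the last $r$ points of the graph and move to its stationary point. For $r=3$ this is the Quadratic Fit, analyzed by Jarratt [10] and Brent [4]. Tamir [13] treated general $r$. The rate of convergence increases with $r$, but so does the degree $r-2$ of the equation that must be solved at each step.

Several other interpolants have been proposed. Wright [14] used logarithmic terms for barrier problems, and Bjørstad and Nocedal [3] studied the conic model of Davidon [6]. Barzilai and Ben-Tal [2] introduced the function

$$\frac{ax^2+bx+c}{dx-1} \tag{2}$$

and gave a common analysis of all such methods.

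For function values only, their general algorithm is as follows. Fix $r\ge3$ and a class of functions $T(x;\theta)$, $\theta\in\mathbb R^r$. Given $x_i,\dots,x_{i-r+1}$, determine $\theta$ from

$$T(x_{i-j};\theta)=f(x_{i-j}),\qquad j=0,\dots,r-1, \tag{3}$$

and then determine $x_{i+1}$ from

$$T'(x_{i+1};\theta)=0. \tag{4}$$

The rate obtained in [2] is the positive root $p$ of

$$t^r=t^{r-2}+\dots+t+1, \tag{5}$$

whatever the class. Classes are therefore compared there by the difficulty of solving (3) and (4).

In two neighboring problems this difficulty can be removed altogether. For root finding, the interpolants $(x-a)/Q(x)$ of Jarratt and Nudds [11] and Jarratt [9] give a new point that is rational in the data, for any number of points. For line search with derivatives, the inverse polynomial interpolation of [2] does the same. The latter method uses the numbers $f'(x_j)$ as nodes, so it cannot be run on function values. Cassel [5] notes the obstacles to inverse interpolation of $f$ near an extremum, and replaces (4) by a Newton step on the interpolant.

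In this paper we ask how simple the exact step (3)–(4) can be made by a choice of the class. We measure it by its *degree*, the least degree of an equation for $x_{i+1}$ whose coefficients are polynomials in the points and the function values. Degrees and Galois groups have been used in this way for individual optimization problems, for example by Bajaj [1]. Here the degree is minimized over all classes, and we know of no earlier result on this question.

In section 2 we prove that the degree is at least

$$m=\lfloor r/2\rfloor$$

for every analytic class that is regular in the sense of Assumption 1. The equations (3) may be nonlinear. In section 3 we construct a regular class of degree exactly $m$ and derive its rate. Section 4 decides when (4) can be solved by square roots or by radicals, for regular classes in which (3) is linear. Two steps are worked out in section 5, and section 6 discusses the consequences for the design of algorithms.

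## 2. DEGREES OF GENERAL INTERPOLATION ALGORITHMS

We will identify the degree of the step with a number of curves through $r$ general points, and bound this number by moving the points into special position. Specialization of this kind is a standard device of enumerative geometry (see [7]). The difficulty here is that the family of curves is arbitrary.

Primes on $T$ denote derivatives with respect to $x$.

**Assumption 1.** $T$ is real analytic near $(\alpha,\theta_0)$, with $T'(\alpha;\theta_0)=0$ and $T''(\alpha;\theta_0)\ne0$. The Jacobian of

$$\theta\mapsto\big(T(\alpha;\theta),\,T'(\alpha;\theta),\dots,T^{(r-1)}(\alpha;\theta)\big)$$

is nonsingular at $\theta_0$.

We then call the class *regular*. The last condition says that (3), written in divided differences, remains nonsingular as the points coalesce at the solution.

Extend $T$ holomorphically to $\Delta\times\Theta$, where $\Delta$ is a small disc about $\alpha$ and $\Theta$ is a small polydisc about $\theta_0$. Let $U_\theta$ be the span of the functions $\partial T/\partial\theta_j$. By continuity of divided differences, we may suppose that

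**(H)** for each $\theta\in\Theta$, every Hermite interpolation problem with $r$ conditions in $\Delta$ has a unique solution in $U_\theta$.

We may also suppose that $T'(\cdot\,;\theta)$ has exactly one zero $\xi(\theta)$ in $\Delta$, and that it is simple. Put $\eta=T(\xi;\theta)$. A variation of $\theta$ that changes $T$ by $u\in U_\theta$ changes $\xi$ and $\eta$ by

$$\delta\xi=-u'(\xi)/T''(\xi),\qquad \delta\eta=u(\xi). \tag{6}$$

For a single step, denote the data by $(x_1,y_1),\dots,(x_r,y_r)$. Suppose the $x_i$ are distinct and near $\alpha$, and the divided differences of the data are near those of $T(\cdot\,;\theta_0)$. Then the interpolation equations have a unique solution $\theta$ near $\theta_0$, and the new point is

$$\Phi(x_1,y_1,\dots,x_r,y_r)=\xi(\theta).$$

The *degree* $N$ of the class is the least degree in $z$ of a nonzero polynomial $M(z;x_1,y_1,\dots,x_r,y_r)$ that vanishes for $z=\Phi$ on a nonempty open set of data. We put $N=\infty$ if there is none.

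By analytic continuation, such an identity holds on all of $\Delta^r\times\Theta$, with $y_i=T(x_i;\theta)$. By (H), the $x_i$ and $y_i$ are local coordinates there wherever the $x_i$ are distinct. Hence, in the field of meromorphic functions on $\Delta^r\times\Theta$,

$$N=[K(\xi):K],\qquad K=\mathbb C(x_1,y_1,\dots,x_r,y_r). \tag{7}$$

### Algebraic notation

Fix an algebraically closed field $\mathbb U$ of infinite transcendence degree over $\mathbb C$. The letter $k$ denotes an algebraically closed subfield of finite transcendence degree over $\mathbb C$. For a tuple $\pi$, let $k\langle\pi\rangle$ be the algebraic closure of $k(\pi)$. A tuple is *free* over $k$ if its entries are algebraically independent over $k$. Two generic points of the same $k$-variety are conjugate under a $k$-automorphism of $\mathbb U$. In particular, so are two free tuples of the same length.

Let $\mathbb P$ be the projective space of polynomials in $x,y$ up to some fixed degree. A *curve* is an irreducible $H\in\mathbb P(\mathbb U)$ that involves both variables. The ratios of its coefficients generate a field $k(H)$. The *locus* of $H$ over $k$ is the smallest $k$-variety in $\mathbb P$ containing $H$. We denote its dimension and degree by $\dim_kH$ and $\deg_kH$. Thus $H$ is the general member of a family with $\dim_kH$ parameters.

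If $\xi$ is algebraic over $k(H)$, we also use the locus of $(H,\xi)$ in $\mathbb P\times\mathbb A^1$. Its degree, measured with hyperplanes of $\mathbb P$, is

$$\deg_k(H,\xi)=[k(H,\xi):k(H)]\,\deg_kH. \tag{8}$$

We need two standard facts.

**(B)** If $Z\subset\mathbb P$ is irreducible and $\Lambda\subset\mathbb P$ is linear, the degrees of the irreducible components of $Z\cap\Lambda$ sum to at most $\deg Z$. The same holds for an irreducible $Z\subset\mathbb P\times\mathbb A^1$ that is generically finite over its image in $\mathbb P$, if only the components with this property are counted.

The first statement is Bézout's inequality [7, Example 12.3.1]. It holds for any irreducible variety finite over $\mathbb P$, by induction on the number of hyperplanes, since a hyperplane section is either the whole variety or a divisor of the same degree. For the second statement, consider the points of $Z$ that are isolated in their fibers. By Zariski's Main Theorem they form an open subset of a variety finite over $\mathbb P$, and every counted component meets this subset.

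**(W)** Let $\partial$ be a derivation of a field of characteristic zero, with field of constants $L$. Suppose $\partial a=1$ and $b$ is algebraic over $L(a)$. Then the minimal relation $H(a,b)=0$ over $L$ is absolutely irreducible, and the ratios of its coefficients are rational functions of $a,b,\partial b,\partial^2b,\dots$.

Absolute irreducibility holds because $L$ is algebraically closed in the given field. For the second assertion, omit one of the monomials $a^ib^j$ occurring in $H$. The others are linearly independent over $L$, so their Wronskian is nonzero. Differentiate the relation repeatedly and apply Cramer's rule.

We impose three kinds of *conditions* on a polynomial $H$:

- a *critical point* $(a,b)$, meaning $H(a,b)=H_x(a,b)=0$;
- a horizontal *chord* $(a,a',b)$, meaning $H(a,b)=H(a',b)=0$;
- a *tangent* $(a,b,c)$, meaning $H(a,b)=(H_x+cH_y)(a,b)=0$.

Each consists of two linear equations. A list $\pi$ of conditions thus defines a linear space $\Lambda_\pi\subset\mathbb P$.

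A curve $H$ has finitely many critical points, so they are algebraic over $k(H)$. A chord has transcendence degree at most one over $k(H)$, since $a$ and $a'$ are algebraic over $k(H,b)$. So has a tangent, since either $c$ is determined by $(a,b)$ or $(a,b)$ is critical. Hence, if a curve $H$ satisfies a free list $\pi$ of $j$ conditions, $j'$ of which are chords or tangents, then

$$\dim_{k\langle\pi\rangle}H=\dim_kH+\operatorname{trdeg}_{k(H)}k(H,\pi)-(2j+j')\le\dim_kH-2j. \tag{9}$$

We call the list *independent* over $k$ if it is free and equality holds in (9). This does not depend on the order of the list. A list is independent exactly when an initial part $\pi_1$ is independent over $k$ and the rest is independent over $k\langle\pi_1\rangle$. A free critical point is always independent.

**Theorem 1.** Let $H$ be a curve, and let $Z$ be the locus over $k$ of $H$, or of $(H,\xi)$ with $\xi$ algebraic over $k(H)$. If $\pi$ is independent over $k$, the corresponding locus over $k\langle\pi\rangle$ is a component of $Z\cap\Lambda_\pi$. In particular, its degree is at most $\deg Z$.

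*Proof.* Take a component containing this locus, and a generic point of that component over $k\langle\pi\rangle$. This point specializes to a generic point of $Z$ over $k$, so it is itself one. Its polynomial is therefore a curve, and (9) bounds the dimension of the component by $\dim Z-2j$. The locus has exactly this dimension, so the two coincide. The last assertion follows from (B). $\square$

The next theorem says that a family with many independent chords has either a large degree or a critical point that moves freely in the plane.

**Theorem 2.** If a curve $H$ has $t$ independent chords over $k$, and no free critical point over $k$, then $\deg_kH\ge t+1$.

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $t\ge1$, let $Z$ be the locus of $H$, and put $D=\dim Z\ge2t$.

We first find a degenerate member of $Z$. Take $q=(a,b)$ free over $k$. The set $Z\cap\Lambda_q$ has a component of dimension at least $D-2$. Let $E$ be a generic point of it over $k\langle q\rangle$. Then $k(E,q)$ has transcendence degree at least $D$ over $k$.

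If $E$ were generic in $Z$ over $k$, an automorphism taking $E$ to $H$ would take $q$ to a free critical point of $H$. Hence $\dim_kE\le D-1$. Also, $q$ has transcendence degree at most one over $k(E)$, because $E(q)=0$. All these inequalities are therefore equalities:

$$\dim_kE=D-1,\qquad \operatorname{trdeg}_{k(E)}k(E,q)=1,\qquad \dim_{k\langle q\rangle}E=D-2. \tag{10}$$

Thus $q$ is a generic zero of an irreducible factor $G$ of $E$, and $G$ divides $E_x$. It follows that either $G$ is proportional to $y-b$, or $G^2$ divides $E$.

Let $c$ be transcendental over $k(E,q)$. In the first case $E$ has the chord $\pi^*=(a,c,b)$. In the second case it has the tangent $\pi^*=(a,b,c)$. In both cases $\pi^*$ is free over $k$, and

$$E\in Z\cap\Lambda_{\pi^*},\qquad \dim_{k\langle\pi^*\rangle}E=D-2. \tag{11}$$

Next we show that $H$ satisfies a condition $\pi$ of the same kind as $\pi^*$, which forms an independent list together with $t-1$ of the given chords. In the first case we take the remaining chord.

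In the second case, let $k_1$ be the algebraically closed field generated by $k$ and $t-1$ chords, so that $\dim_{k_1}H\ge2$. Choose $a_1$ transcendental over $k_1(H)$, and $b_1$ with $H(a_1,b_1)=0$. Let $\partial$ be the derivation of $k_1\langle H,a_1\rangle$ that vanishes on $k_1(H)$ and has $\partial a_1=1$. Then $\pi=(a_1,b_1,\partial b_1)$ is a tangent of $H$.

If $\pi$ were not free over $k_1$, we would have $\partial b_1\in k_1\langle a_1,b_1\rangle$. This field would be closed under $\partial$, and by (W) it would contain $k_1(H,a_1)$. That is impossible, since the latter has transcendence degree at least three over $k_1$. So $\pi$ is free over $k_1$, and it is independent by (9).

After applying a $k$-automorphism to $E$ and $\pi^*$, we may assume $\pi^*=\pi$. By Theorem 1, the locus $Y$ of $H$ over $k\langle\pi\rangle$ is a component of $Z\cap\Lambda_\pi$, of dimension $D-2$. If $E$ belonged to $Y$, it would be a generic point of $Y$ by (11), hence conjugate to $H$. This contradicts (10). So $Z\cap\Lambda_\pi$ has another component, and (B) gives

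$$\deg_kH\ge\deg_{k\langle\pi\rangle}H+1.$$

Over $k\langle\pi\rangle$ the curve has $t-1$ independent chords and no free critical point. The induction hypothesis completes the proof. $\square$

**Theorem 3.** If a critical point $q=(\xi,\eta)$ and $t$ chords of a curve $H$ form an independent list over $k$, then $\deg_k(H,\xi)\ge t+1$.

*Proof.* We again use induction on $t$. Let $Z$ be the locus of $(H,\xi)$ over $k$, and put

$$d=\deg_{k\langle q\rangle}H=\deg_{k\langle q\rangle}(H,\xi)\ge1.$$

By Theorem 1, $\deg Z\ge d$. This settles the case $d>t$, and in particular the case $t=0$.

Suppose $d\le t$. Let $k_1$ be the algebraically closed field generated by $k$, $q$ and $t-d$ of the chords. Then $\deg_{k_1}H\le d$ by Theorem 1, while the other $d$ chords are independent over $k_1$. By Theorem 2, $H$ has a critical point $q'$ that is free over $k_1$.

The list consisting of $q'$, $q$ and the $t-d$ chords is thus independent over $k$. By induction, the locus $Y_1$ of $(H,\xi)$ over $k\langle q'\rangle$ has degree at least $t-d+1$.

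Let $\sigma$ be a $k$-automorphism with $\sigma q=q'$. The locus $Y_2$ of $(\sigma H,\sigma\xi)$ over $k\langle q'\rangle$ has degree $d$. By Theorem 1, both $Y_1$ and $Y_2$ are components of $Z\cap\Lambda_{q'}$. Both are generically finite over their images in $\mathbb P$. They are different, because the last coordinate is constant on $Y_2$ and not on $Y_1$. By (B),

$$\deg Z\ge(t-d+1)+d=t+1.\qquad\square$$

We now return to the interpolation algorithm. Let $L$ be the field of meromorphic functions on $\Theta$, and take $\mathbb U$ large enough to contain the functions that occur below.

**Theorem 4.** Under Assumption 1, if $N<\infty$, there is a curve $H$ with coefficients in $L$ such that $H(x,T(x;\theta))=0$. The point $(\xi,\eta)$ is a critical point of $H$, and

$$N=\deg_{\mathbb C}(H,\xi).$$

*Proof.* By (6) and (H), $\xi$ is not constant. So $\Phi$ depends on some $y_i$, and by symmetry $\Phi_{y_1}\not\equiv0$.

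Regard $M(\xi;x,y,x_2,y_2,\dots,x_r,y_r)$ as a polynomial in $x$ and $y$. If it were zero, $\xi$ would be algebraic over $\mathbb C(x_2,y_2,\dots,x_r,y_r)$, and $\Phi_{y_1}$ would vanish. It therefore remains nonzero for suitable numerical values of $x_2,\dots,x_r$. This gives a relation over $L$ between $x_1$ and $T(x_1;\theta)$.

Apply (W) to the meromorphic functions of $(x_1,\theta)$, with $\partial$ the derivative in $x_1$ at fixed $\theta$. The minimal relation $H$ is absolutely irreducible. It involves both variables, since $T$ is not constant in $x$. Differentiating $H(x,T)=0$ at $x=\xi$ shows that $(\xi,\eta)$ is critical.

In the coordinates $x_i,y_i$ we have

$$\partial=\frac{\partial}{\partial x_1}+T'(x_1)\frac{\partial}{\partial y_1},\qquad \partial\xi=0.$$

Since $\xi$ is algebraic over $K$, the field $K(\xi)$ is closed under the partial derivatives in these coordinates. It therefore contains $T'(x_1)=-\Phi_{x_1}/\Phi_{y_1}$, and is closed under $\partial$. By (W) it contains $\mathbb C(H)$. Hence

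$$N=[K(H,\xi):K(H)]\,[K(H):K]. \tag{12}$$

The $x_i$ are algebraically independent over $\mathbb C(H)$. So $K(H)$ is the function field, over $\mathbb C(H)$, of the product of $r$ copies of the curve $H$. This product is absolutely irreducible. The first factor in (12) is therefore $[\mathbb C(H,\xi):\mathbb C(H)]$. Also, $K(H)$ has transcendence degree $2r$ over $\mathbb C$, so the locus $Z$ of $H$ has dimension $r$.

For the second factor consider

$$I=\{(G,q_1,\dots,q_r)\in Z\times(\mathbb C^2)^r:\ G(q_1)=\dots=G(q_r)=0\}.$$

Its fibers over $Z$ have dimension at most $r$, and the general fiber is irreducible. So $I$ has exactly one component of dimension $2r$, and its function field is $K(H)$.

The points of $I$ at which $Z$ is singular, or at which some $\nabla G(q_i)$ vanishes, form a set of dimension less than $2r$. Elsewhere the $r$ equations have independent differentials. By Sard's theorem, for general $q_1,\dots,q_r$ the hyperplanes $G(q_i)=0$ meet $Z$ transversally, and only at smooth points. They therefore meet it in $\deg Z$ points. Thus $[K(H):K]=\deg Z$, and the result follows from (8). $\square$

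We can now prove the main result.

**Theorem 5.** Under Assumption 1, $N\ge m=\lfloor r/2\rfloor$.

*Proof.* We may assume $N<\infty$. Let $H$ be the curve of Theorem 4.

Choose $m-1$ distinct numbers $b_j$, close to $\eta(\theta_0)$ but different from it. Since $T''(\alpha;\theta_0)\ne0$, each equation $T(x;\theta_0)=b_j$ has two simple roots $a_j,a_j'$ near $\alpha$. Now let $\theta$ and the $b_j$ vary independently. The roots depend on them holomorphically, and for fixed $b_j$,

$$\delta a_j=-u(a_j)/T'(a_j),\qquad \delta a_j'=-u(a_j')/T'(a_j').$$

By (H), the $2m\le r$ numbers $u(\xi)$, $u'(\xi)$, $u(a_j)$, $u(a_j')$ can be prescribed arbitrarily. Together with (6), this shows that the functions $\xi,\eta,a_j,a_j',b_j$ have independent differentials. They are therefore free over $\mathbb C$.

The $b_j$ are also algebraically independent over $L$. By (9), the critical point $(\xi,\eta)$ and the $m-1$ chords $(a_j,a_j',b_j)$ form an independent list. Theorems 3 and 4 give $N\ge m$. $\square$

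**Corollary.** If $r\ge4$, the step of a regular class is not a rational function of the points and the function values.

**Remark.** Regularity cannot be dropped. The curves $(x-\xi)^2=C(y)$, with $\deg C\le r-2$, have $r$ parameters, and $\xi$ is found from a linear system. But all of them are symmetric about $\xi$, so they cannot match a function with $f'''(\alpha)\ne0$ to third order.

For polynomials, (4) has degree $r-2$. For a quotient of polynomials it has degree $r-2$, or $r-3$ when the numerator and denominator have the same degree. Table 2.1 compares these numbers with the bound.

**TABLE 2.1**

| $r$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Rate $p$ | 1.325 | 1.466 | 1.534 | 1.570 | 1.590 | 1.601 | 1.608 | 1.612 |
| Polynomial | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Best rational type | 1 | 2 | 2 | 4 | 4 | 6 | 6 | 8 |
| Lower bound $m$ | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |

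In particular, the function (2) has the least possible degree for four points. From six points on, neither of the classical families reaches the bound.

## 3. A CLASS OF SEPARABLE INTERPOLATING FUNCTIONS

A monotone change of the variable $y$ does not move a stationary point. We can therefore spend part of the parameters on such a change without complicating (4). Put $\nu=r-m-1$, and let $\mathcal S_r$ consist of the branches $y=T(x)$ of the curves

$$C(y)=P(x),\qquad \deg C\le\nu,\quad \deg P\le m+1. \tag{13}$$

Implicit approximants are familiar from the work of Shafer [12]. The useful feature of (13) is that the variables are separated. Equations (3) are linear in the coefficients of $C$ and $P$, and since $C'(T)T'=P'$, equation (4) becomes

$$P'(x_{i+1})=0, \tag{14}$$

which has degree $m$.

Let $f$ be of class $C^{r+1}$ near $\alpha$, with $f'(\alpha)=0$ and $f''(\alpha)\ne0$. Let $h(t)$ be the Taylor polynomial of degree $r-1$ of $f(\alpha+t)-f(\alpha)$. Writing $[t^i]$ for the coefficient of $t^i$, define

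$$D_r(f)=\det\big([t^i]\,h^j\big)_{\,m+2\le i\le r-1,\ \ 2\le j\le\nu}. \tag{15}$$

This determinant has order $\nu-1$. Its first values are

$$D_3=D_4=1,\qquad D_5=\tfrac14f''(\alpha)^2,\qquad D_6=\tfrac16f''(\alpha)f'''(\alpha).$$

**Theorem 6.** For every $r\ge3$, $D_r$ is a nonzero polynomial in $f''(\alpha),\dots,f^{(r-1)}(\alpha)$. If $D_r(f)\ne0$, some member of $\mathcal S_r$ agrees with $f$ at $\alpha$ up to order $r-1$. The class is regular at this member, and its degree is exactly $m$.

*Proof.* For the first assertion we may assume $\nu\ge2$. We evaluate (15) on the series $h=t^2/(1-t)$. Suppose that

$$R=\sum_{j=2}^{\nu}c_jh^j-P=O(t^r),\qquad \deg P\le m+1.$$

We must show that all $c_j$ vanish. The function $(1-t)^\nu R$ is a polynomial of degree at most $r$, so $R=\kappa t^r/(1-t)^\nu$ for a constant $\kappa$.

Put $w=1/h=t^{-2}-t^{-1}$. The forms $P\,dw$ and $h^jdw=w^{-j}dw$, $j\ge2$, have zero residue at $t=1$. Therefore

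$$0=\operatorname{Res}_{t=1}R\,dw=(-1)^\nu\kappa\left[\binom{r-2}{\nu-1}-2\binom{r-3}{\nu-1}\right]=(-1)^\nu\kappa\binom{r-3}{\nu-1}\frac{r-2-2m}{m}.$$

Since $r-2-2m$ is $-1$ or $-2$, we get $\kappa=0$. Then $\sum c_jh^j$ has no pole at $t=1$, so all $c_j$ vanish.

Now let $D_r(f)\ne0$. Normalize (13) by writing

$$C(y)=(y-f(\alpha))+\sum_{j=2}^\nu c_j\,(y-f(\alpha))^j.$$

The $c_j$ and the coefficients of $P$ make up the $r$ parameters $\theta$. By (15), we can choose the $c_j$ so that the Taylor coefficients of $C(f(x))$ at $\alpha$ of orders $m+2,\dots,r-1$ vanish. Let $P$ be the Taylor polynomial of $C(f(x))$ of degree $m+1$. Since $C'(f(\alpha))=1$, the function $T=C^{-1}\circ P$ is analytic near $\alpha$ and agrees with $f$ up to order $r-1$.

A variation of the parameters changes $T$ by

$$u=\frac{\delta P-\sum_{j\ge2}\delta c_j\,(T-f(\alpha))^j}{C'(T)}. \tag{16}$$

If $u=O((x-\alpha)^r)$, then $D_r(f)\ne0$ forces $\delta c_j=0$, and then $\delta P=0$. So Assumption 1 holds.

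By (16) and (H), the linear system $C(y_i)=P(x_i)$ is nonsingular. The coefficients of $P$ are thus rational in the data, and (14) gives $N\le m$. Theorem 5 gives equality. $\square$

**Corollary.** For every $r\ge3$, the least degree of a regular class is exactly $\lfloor r/2\rfloor$.

The class $\mathcal S_r$ has the rate estimate of [2] and [13]. We include the short argument in order to verify the boundedness hypothesis on which that estimate rests. A step uses only function values when its $r$ points are distinct. If points coincide, (3) is read in the Hermite sense.

**Theorem 7.** Let $f$ be of class $C^{r+1}$ near $\alpha$, with $f'(\alpha)=0$, $f''(\alpha)\ne0$ and $D_r(f)\ne0$. For initial points close enough to $\alpha$, the algorithm based on $\mathcal S_r$, using the root of (14) near $\alpha$, is well defined. It converges to $\alpha$ with R-order at least $p$, the positive root of (5).

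*Proof.* Write (3) in divided differences. By Theorem 6 and the implicit function theorem, it has a solution $\theta$ that depends continuously on the points near $(\alpha,\dots,\alpha)$. Hence, near $\alpha$, the derivatives of $T$ up to order $r+1$ are uniformly bounded, and $T''$ is bounded away from zero.

Put $e_i=x_i-\alpha$, $g=f-T$ and $\omega(x)=\prod_{j=0}^{r-1}(x-x_{i-j})$. Differentiating Newton's remainder formula gives

$$-T'(\alpha)=g[x_i,\dots,x_{i-r+1},\alpha]\,\omega'(\alpha)+g[x_i,\dots,x_{i-r+1},\alpha,\alpha]\,\omega(\alpha).$$

Since $T'(x_{i+1})=0$, there is a constant $A>0$ such that

$$|e_{i+1}|\le A\max_{0\le l<r}\ \prod_{0\le j<r,\ j\ne l}|e_{i-j}|.$$

The numbers $\varepsilon_i=A^{1/(r-2)}|e_i|$ satisfy the same inequality with constant one. Choose $\rho\in(0,1)$ small, and suppose $\varepsilon_i\le\rho^{p^i}$ for $0\le i<r$. By (5), $p^{i-1}+\dots+p^{i-r+1}=p^{i+1}$. By induction, the points stay in the required neighborhood and $\varepsilon_i\le\rho^{p^i}$ for all $i$. $\square$

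## 4. SOLUTION BY RADICALS

Equation (14) can be solved with at most one square root for $r\le5$, and by radicals for $r\le9$. Theorem 5 does not by itself show that these limits are the best possible, since an equation of high degree may be solvable. We now show that they are, among regular classes whose interpolation equations are linear.

**Assumption 2.** Near $q_0=(\alpha,T(\alpha;\theta_0))$, the graph of $T(\cdot\,;\theta)$ is given by

$$\phi_0(x,y)+\theta_1\phi_1(x,y)+\dots+\theta_r\phi_r(x,y)=0. \tag{17}$$

The $\phi_j$ are analytic, and the derivative of the left side with respect to $y$ is nonzero at $(q_0,\theta_0)$.

This covers polynomials, rational functions and $\mathcal S_r$. The $\phi_j$ may be transcendental.

Let $V$ be the complex span of the $\phi_j$ on a small bidisc $\Omega$ about $q_0$. Let $H_0\in V$ be the left side of (17) at $\theta_0$. Changing $H_0$ in the direction $G$ changes $T$ by the restriction of $-G/(H_0)_y$ to the curve $H_0=0$. So (H) shows that $\dim V=r+1$, and that any $r$ Hermite conditions along this curve near $q_0$ can be met by an element of $V$.

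For $q\in\Omega$, let $\gamma(q)\in V^*$ be evaluation at $q$. Subscripts on $\gamma$ denote partial derivatives. Let $S(q_1,\dots,q_j)$ be the span of the functionals $\gamma(q_i)$ and $\gamma_x(q_i)$, and put

$$I_j=\{(q_1,\dots,q_j,H)\in\Omega^j\times V:\ \dim S=2j,\ H\in S^\perp\}.$$

If nonempty, $I_j$ is a vector bundle over the complement of a proper analytic subset of $\Omega^j$. It is then a connected complex manifold of dimension $r+1$.

Call a point of $I_j$ *simple* if $H_yH_{xx}\ne0$ at every $q_i$. The Jacobian of $(H,H_x)$ at $q_i$ is $-H_yH_{xx}$. Hence the projection $I_j\to V$ is locally biholomorphic at a simple point.

**Theorem 8.** Under Assumptions 1 and 2, $I_j$ has a simple point for $1\le j\le m$.

*Proof.* The point $(q_0,H_0)$ is a simple point of $I_1$. At this point, the restrictions of the elements of $V$ to the curve realize all Taylor polynomials of degree $r-1$. This property is the nonvanishing of a determinant, so it holds on a dense open subset of $I_1$.

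Let $2\le j\le m$, and take a simple point $(q_1,\dots,q_{j-1},H)$ of $I_{j-1}$. The projection to $I_1$ is locally biholomorphic there, so we may assume that $(q_1,H)$ has the property just stated. Then the only elements of $V$ that vanish on the curve $H=0$ near $q_1$ are the multiples of $H$.

The space $V'=S(q_1,\dots,q_{j-1})^\perp$ has dimension $r+3-2j\ge3$. Choose $G_1,G_2\in V'$ with $H,G_1,G_2$ linearly independent. Then $G_1/G_2$ is not constant on the curve. So at a suitable point $q_j$ of the curve, $G_2\ne0$ and the functions $H/G_2$ and $G_1/G_2$ are local coordinates. It follows that $\gamma$, $\gamma_x$ and $\gamma_y$ at $q_j$ are linearly independent on $V'$. Consequently, for general $(q_1,\dots,q_j)$,

$$\dim S=2j,\qquad \gamma_y(q_j)\notin S. \tag{18}$$

We claim that also $\gamma_{xx}(q_j)\notin S$ for general points. Otherwise, by symmetry, $\gamma_{xx}(q_i)\in S$ for all $i$, whenever $\dim S=2j$. Write $q_i=(a_i,b_i)$. The derivative of each generator of $S$ with respect to each $a_i$ then lies in $S$. So $S$ is locally independent of the $a_i$, and by analyticity it contains $\gamma(x,b_i)$ for all $x$. Thus

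$$\dim\operatorname{span}\{\gamma(x,b_i):\ x\text{ arbitrary},\ 1\le i\le j\}\le2j. \tag{19}$$

This holds for an open set of $(b_1,\dots,b_j)$, and hence for all.

Now choose distinct $b_i$ close to $\eta(\theta_0)$ and different from it. The lines $y=b_i$ meet the curve $H_0=0$ in $2j\le r$ points near $q_0$. By (H), the evaluations at these points are linearly independent, and all of them annihilate $H_0$. Evaluation at a point of $y=b_1$ off the curve does not annihilate $H_0$. This gives $2j+1$ independent functionals, contradicting (19).

By symmetry, for general points none of the functionals $\gamma_y(q_i)$ and $\gamma_{xx}(q_i)$ lies in $S$. A general $H\in S^\perp$ then gives a simple point. $\square$

We use the fact that the Galois group of an algebraic function over a field of complex rational functions is its monodromy group. This fact, and the use of connected incidence spaces to produce permutations, can be found in Harris [8].

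**Theorem 9.** Under Assumptions 1 and 2, if $\xi(\theta)$ is algebraic over $\mathbb C(\theta)$, its Galois group has a subgroup that maps onto the symmetric group on $m$ letters.

*Proof.* Homogenize the minimal polynomial of $\xi$ to a polynomial $F(z,H)$, $H\in V$. This does not change the Galois group. The function $F(a_1,H)$ on $I_1$ vanishes near $(q_0,H_0)$, hence everywhere. Therefore, at every point of $I_m$, all the abscissas $a_1,\dots,a_m$ are roots of $F(\cdot\,,H)$.

Remove from $I_m$ the points at which two abscissas coincide, and those at which the leading coefficient or the discriminant of $F$ vanishes. By Theorem 8 the image of $I_m$ in $V$ has interior points, so the removed set is a proper analytic subset. What remains is connected, and is invariant under permutations of the $q_i$.

Fix a point of this set, and join it by a path in the set to any of its permuted copies. The path projects to a loop in $V$, along which the roots $a_1,\dots,a_m$ undergo the chosen permutation. So the stabilizer of $\{a_1,\dots,a_m\}$ in the monodromy group induces every permutation of these roots. $\square$

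**Corollary.** Among the classes satisfying Assumptions 1 and 2, there is one for which $\xi$ is obtained from $\theta$ by rational operations and square roots if and only if $r\le5$. There is one for which it is obtained by rational operations and radicals if and only if $r\le9$.

*Proof.* The class $\mathcal S_r$ gives existence. Conversely, such a formula makes $\xi$ algebraic, with a Galois group that is a 2-group in the first case and solvable in the second. Theorem 9 excludes the first for $m\ge3$ and the second for $m\ge5$. $\square$

## 5. NUMERICAL EXAMPLES

This section illustrates the computation of a single step. For $r=5$ and $r=6$ we have $\nu=2$. Put $v=f-y_*$, where $y_*$ is the least function value found so far, and compute the quotient of divided differences

$$\lambda=\frac{v[x_1,\dots,x_r]}{(v^2)[x_1,\dots,x_r]}.$$

The values of $v-\lambda v^2$ then lie on a polynomial $P$ of degree at most $r-2$.

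Take $f(x)=x+12/x$, whose minimizer is $\sqrt{12}\approx3.4641$. The results for two sets of points, both with $y_*=7$, are given in Table 5.1.

**TABLE 5.1**

| | $r=5$ | $r=6$ |
|---|---|---|
| Points | $2,3,4,5,6$ | $1,2,3,4,5,6$ |
| Values of $v$ | $1,0,0,\frac25,1$ | $6,1,0,0,\frac25,1$ |
| $\lambda$ | $5/17$ | $5/77$ |
| $P$, up to a positive factor | $(x-3)(x-4)(8-x)$ | $(x-3)(x-4)(x^2-14x+60)$ |
| Equation (14) | $3x^2-30x+68=0$ | $4x^3-63x^2+340x-588=0$ |
| New point | $5-\sqrt{21}/3\approx3.4725$ | $\approx3.4626$ |

Polynomial interpolation of the same data leads to a cubic and a quartic equation, respectively. The saving grows with $r$: for nine points, (14) is a quartic, while polynomial interpolation leads to an equation of degree seven.

## 6. CONCLUDING REMARKS

The availability of first derivatives changes the algebraic nature of the step. The function interpolated in [2, section 4] is, up to a constant, the Legendre transform of $f$, whose value at $f'(x)$ is $xf'(x)-f(x)$. Inverse polynomial interpolation is therefore direct interpolation by Legendre transforms of polynomials, and its step has degree one for any number of points. By Theorem 5, no regular class plays this role for function values alone. The classes $\mathcal S_r$ come as close as possible, with about half of their parameters acting on $y$.

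The lower bounds concern the exact solution of (3) and (4). An approximate solution, such as the Newton step of [5], can be rational in the data and still have the rate $p$. What Theorem 5 says about such a formula is that, for $r\ge4$, it cannot locate the stationary point exactly on a regular class with $r$ parameters.

For $r\ge6$, Theorem 7 says nothing about functions with $D_r(f)=0$, and the interpolation equations should be expected to be ill conditioned when $D_r(f)$ is small. We do not know whether a class of degree $m$ can be regular at every nondegenerate minimum for these $r$. Also, although Theorem 5 allows nonlinear interpolation equations, the results of section 4 use their linearity. Whether a regular class with nonlinear equations can have a step expressible by radicals for some $r\ge10$ remains open.
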